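\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\set}[1]{\underline{#1}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\prow}{\overline{p}_{j,\boldsymbol{\cdot}}}
\newcommand{\pcol}{\overline{p}_{\boldsymbol{\cdot},r}}
\DeclareMathOperator{\Var}{Var}
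\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{On the Poisson and binomial domination of random diagonal sums
in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all $n$ above an absolute constant, we determine when the random
diagonal sum of an $n\times n$ Bernoulli matrix is smaller in the convex
order than a Poisson variable with the same mean $\lambda$. It suffices
to test the single function $(x-n+1)_+$. For such $n$, the comparison
holds whenever $\lambda\geq1+3/n$, and the permutation matrices are the
only exceptions among zero-one matrices. If $\lambda\geq1+\varepsilon$
and $n$ is large depending on $\varepsilon>0$, the Poisson distribution
can be replaced with a binomial one having at least
$(1+\varepsilon)n\lambda/(\lambda-1)$ trials. The factor
$\lambda/(\lambda-1)$ is best possible for integer $\lambda$. Our
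thresholds for $n$ are not explicit.
\end{abstract}

\section{Introduction and review of related results}\label{s1}

For an integer $n\geq2$, put $\set n=\{1,\dots,n\}$ and fix a matrix
$p=(p_{j,r})\in[0,1]^{n\times n}$, $p\neq0$. Consider Bernoulli variables
$X_{j,r}$ with means $p_{j,r}$ and a uniform random permutation $\pi$ of
$\set n$, all independent. The random diagonal sum of $(X_{j,r})$ is
\[
S_n=\sum_{j=1}^nX_{j,\pi(j)}.
\]
We use the notation
\[
\prow=\frac1n\sum_{r=1}^np_{j,r},\quad
\pcol=\frac1n\sum_{j=1}^np_{j,r},\quad
\lambda=\EE S_n=\sum_{j=1}^n\prow,\quad
\Theta=\lambda-\Var S_n .
\]
Throughout, $Y$ has the Poisson distribution $\Po(\lambda)$ and, for
integers $N\geq\lambda$, $Z_N$ has the binomial distribution
$\Bin(N,\lambda/N)$. We write $\per$ for the permanent,
$x_+=\max\{x,0\}$ and $(x)_k=x(x-1)\cdots(x-k+1)$.

The distance between the distributions of $S_n$ and $Y$ was estimated by
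Chen \cite{Chen}, Barbour, Holst and Janson \cite[Chapter 4]{BHJ} and
Roos \cite{Roos}. As noted in \cite[Section 1]{Roos}, extending
\cite[Proposition 4.1.1]{BHJ}, one has
\begin{equation}\label{var}
\Theta=\frac n{n-1}\Bigl(\sum_{j}\prow^2+\sum_{r}\pcol^2
-\frac1{n^2}\sum_{j,r}p_{j,r}^2-\frac{\lambda^2}n\Bigr)\geq0.
\end{equation}
Thus $\EE S_n^2\leq\EE Y^2$ for every matrix $p$, although the summands
of $S_n$ can be positively correlated. We ask for which matrices the
square can be replaced with an arbitrary convex function.

For integrable random variables, $U\cx V$ means that
$\EE h(U)\leq\EE h(V)$ for all convex $h:\mathbb R\to\mathbb R$. If $U$
and $V$ are integer valued with equal means, it is enough to check
$h(x)=(x-k)_+$ for integers $k$. If $U\cx V$ and the variances are finite
and equal, then $U$ and $V$ have the same distribution. See
\cite[Chapter 3]{SS} for this order.

Some cases of our question are covered by known results. Hoeffding
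\cite{Hoe} proved that a sum of $n$ independent Bernoulli variables with
mean $\lambda$ is $\cx Z_n$. It follows that
\begin{equation}\label{chain}
Z_N\cx Z_{N+1}\cx Y.
\end{equation}
If $p$ has decreasing columns, then $S_n$ is distributed as such a sum.
This was deduced in \cite[Remark 1.1]{Roos} from the monotone column
permanent theorem \cite{BHVW}. Shao \cite{Shao} showed that a sum of
negatively associated variables is dominated by the corresponding
independent sum. According to Daly \cite[Theorem 2.2]{Daly}, $S_n\cx Y$
holds under the weaker condition that the size-biased version of $S_n$ is
stochastically smaller than $S_n+1$. The following example shows two
difficulties with general matrices.

\begin{example}\label{ex1}
\begin{enumerate}
\item If $p$ is a permutation matrix, then $\Var S_n=\lambda=1$. Since
$S_n$ is bounded, $S_n\cx Y$ is false for every $n$.
\item Let $n$ be even and let $p$ consist of two diagonal blocks of ones,
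each of order $n/2$, with zeros elsewhere. Then $\lambda=n/2$, $S_n$ is
always even, and $P(S_n=0)=P(S_n=n)=\binom n{n/2}^{-1}$. Daly's condition
requires $P(S_n=1)\geq\lambda P(S_n=0)$, so it fails here.
\end{enumerate}
\end{example}

For general matrices, the literature mainly offers tail bounds. Let
$W=\sum_jp_{j,\pi(j)}$ and $t\geq0$. Chatterjee
\cite[Proposition 1.1]{Cha} and Polaczyk \cite[Theorem 3.3]{Pol} proved,
respectively, that
\begin{equation}\label{known}
\begin{split}
P(|W-\lambda|\geq t)&\leq2\exp\Bigl(-\frac{t^2}{4\lambda+2t}\Bigr),\\
P(W>\lambda+t)&\leq
\exp\Bigl(-\frac t4\log\Bigl(1+\frac t{4\lambda}\Bigr)\Bigr).
\end{split}
\end{equation}
Bounds in terms of the variance, which we do not consider, can be found
in \cite{BDR,Pol}. Permutation sums and compound Poisson variables are
related in \cite{AZSS} through norm estimates that hold up to constants.
We have not found a Poisson or binomial comparison in the convex order
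for general $p$.

Sections \ref{s2} and \ref{s3} state our results for the Poisson and the
binomial distribution. The theorems are proved in Section \ref{s4}. The
proofs of two auxiliary lemmas and of the corollaries are postponed to
Section \ref{s5}.

\section{Results for the Poisson distribution}\label{s2}

Since $\EE(S_n-n+1)_+=P(S_n=n)=\per(p)/n!$, condition \eqref{top} below
is necessary for $S_n\cx Y$. For large $n$, it is also sufficient.

\begin{theorem}\label{tpo}
There is an absolute constant $n_0$ such that, for all $n\geq n_0$ and
all $p$, we have $S_n\cx Y$ if and only if
\begin{equation}\label{top}
\frac{\per(p)}{n!}\leq\EE(Y-n+1)_+ .
\end{equation}
If $n\geq n_0$ and $\lambda\geq1.02$, both statements are true.
\end{theorem}

We fix such an $n_0\geq652$ for the rest of the paper. The right-hand
side of \eqref{top} is at least $P(Y=n)$, so \eqref{top} follows from
$\per(p)\leq\lambda^n\ee^{-\lambda}$.

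\begin{corollary}\label{c01}
Let $n\geq n_0$.
\begin{enumerate}
\item If $\lambda\geq1+3/n$, then $S_n\cx Y$.
\item If $p\in\{0,1\}^{n\times n}$, then $S_n\cx Y$ if and only if $p$ is
not a permutation matrix.
\end{enumerate}
\end{corollary}

So, among all large problems on permutations with restricted positions,
the classical matching problem is the only one in which the number of
hits is not dominated by its Poisson approximation.

\begin{example}
\begin{enumerate}
\item In Corollary \ref{c01}(a), $3/n$ cannot be replaced with $1/n$.
Change the identity matrix by setting $p_{1,2}=p_{2,1}=1/2$. Then
$\lambda=1+1/n$ and $\per(p)=5/4$, whereas $n!\,\EE(Y-n+1)_+\to1$.
\item Some restriction on $n$ is needed. In Example \ref{ex1}(b) with
$n=6$, condition \eqref{top} holds because $1/20<P(Y=6)$. But
$\EE(1-S_6)_+=1/20>\ee^{-3}=\EE(1-Y)_+$. Our proof gives no numerical
value of $n_0$, and we do not know whether the equivalence in Theorem
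\ref{tpo} holds for all $n\geq7$.
\end{enumerate}
\end{example}

\begin{remark}
Let $B$ be a zero-one matrix of order $n\geq n_0$ with exactly $z$ zeros.
Apply Corollary \ref{c01}(b) to the indicator matrix of the zeros and to
$h(x)=(1-x)_+$. This gives
\[
\per(B)\leq n!\,\ee^{-z/n},
\]
unless every row and every column contains exactly one zero. In that case
$\per(B)=n!\sum_{j=0}^n(-1)^j/j!$, and the inequality holds precisely for
odd $n$. For a fixed number $d\geq1$ of zeros in each row, Br\`egman's
bound \cite{Bre} is the larger quantity
$n!\exp(-d+\frac{d\log n}{2n}+O(\frac1n))$.
\end{remark}

\begin{remark}
Let $\delta_m$ be the Dirac measure at $m$. The second order
approximation in \cite{Roos} is the signed measure
\[
\Po(\lambda)-\frac\Theta2(\delta_1-\delta_0)^{*2}*Q
\]
with $Q=\Po(\lambda)$. By \eqref{gen} below, $S_n\cx Y$ holds if and only
if this expression \emph{equals} the distribution of $S_n$ for some
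probability measure $Q$ on the nonnegative integers. In that case,
\[
|\EE h(S_n)-\EE h(Y)|\leq\frac\Theta2\sup_{m\geq0}|h(m+2)-2h(m+1)+h(m)|
\]
whenever the supremum is finite, with equality for $h(m)=m^2$.
\end{remark}

\section{Results for binomial distributions}\label{s3}

For $\lambda>1$, set
\[
N_0=\frac{n\lambda}{\lambda-1}.
\]
The next theorem extends Hoeffding's comparison to random diagonal sums.
It is also the main step towards Theorem \ref{tpo}.

\begin{theorem}\label{tbin}
For every $\varepsilon>0$, there is an $n_1(\varepsilon)$ such that
\[
S_n\cx Z_N\quad\text{whenever}\quad n\geq n_1(\varepsilon),\quad
\lambda\geq1+\varepsilon,\quad N\geq(1+\varepsilon)N_0 .
\]
\end{theorem}

Since $n\geq\lambda$, it follows that $N\geq(1+\varepsilon)n$ trials
suffice as soon as $\lambda$ exceeds a constant depending only on
$\varepsilon$.

\begin{remark}
\begin{enumerate}
\item The factor $\lambda/(\lambda-1)$ is best possible for every integer
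$\lambda\geq2$. If $p$ is a zero-one matrix with all row and column sums
equal to $\lambda$, then $\Theta=\lambda(\lambda-1)/(n-1)$ by
\eqref{var}. Hence $\Var S_n\leq\Var Z_N$ forces $N\geq(1-1/n)N_0$.
\item The factor $1+\varepsilon$ in the condition on $N$ cannot be
dropped. In Example \ref{ex1}(b), $S_n\cx Z_N$ implies $N\geq n$ and
\[
2^{-n}\sqrt n\leq P(S_n=0)\leq\Bigl(1-\frac n{2N}\Bigr)^N
\leq2^{-n}\Bigl(\frac\ee2\Bigr)^{N-n}.
\]
Thus $N\geq n+\log n$, whereas $N_0=n+O(1)$.
\end{enumerate}
\end{remark}

For the factorial moments $\mu_k=\EE(S_n)_k$, neither $\varepsilon$ nor a
restriction on $n$ is required.

\begin{theorem}\label{tmom}
For all $n\geq2$, all $p$ and $0\leq k\leq n$,
\begin{equation}\label{ratio}
\mu_{k+1}\leq\Bigl(\lambda-(\lambda-1)\frac kn\Bigr)\mu_k .
\end{equation}
If $\lambda>1$, then
\begin{equation}\label{mgf}
\EE(1+w)^{S_n}\leq\Bigl(1+\frac{\lambda w}{N_0}\Bigr)^{N_0}
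\quad\text{for all }w\geq0 .
\end{equation}
\end{theorem}

For permutation matrices and $k<n$, equality holds in \eqref{ratio}. By
\eqref{mu} below, \eqref{ratio} bounds the number of $k$-matchings of a
bipartite graph in terms of its average degree. For bounds in terms of
the degree sequence and for regular graphs, see \cite{IK} and
\cite{DJPR}.

\begin{corollary}\label{ctail}
Let $W=\sum_jW_{j,\pi(j)}$, where the $W_{j,r}$ are $[0,1]$-valued with
means $p_{j,r}$, independent of each other and of $\pi$. Let $Z=Y$ if
$n\geq n_0$ and \eqref{top} holds, or let $Z=Z_N$ under the assumptions
of Theorem \ref{tbin}. Then $W\cx Z$ and, for every integer $x$,
\[
P(W\geq x)\leq\ee\,P(Z\geq x),\qquad P(W\leq x)\leq\ee\,P(Z\leq x).
\]
\end{corollary}

In particular, the Chernoff bounds for $Z$ then hold for $W$, without the
losses in the exponents of \eqref{known}. For independent summands,
binomial tail bounds with the factor $\ee$ are due to Bentkus \cite{Ben}.

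\section{Proofs of the theorems}\label{s4}

For $x\in\mathbb R^l$ and $0\leq j\leq l$, let $e_j(x)$ be the $j$th
elementary symmetric polynomial and
$\overline e_j(x)=e_j(x)/\binom lj$. A matching is a set
$M\subseteq\set n^2$ with at most one cell in each row and each column.
Put $p^M=\prod_{(j,r)\in M}p_{j,r}$ and $R_k=\sum_{|M|=k}p^M$. By Heilmann
and Lieb \cite[Theorems 4.2 and 4.3]{HL}, there is a vector
$\rho=(\rho_1,\dots,\rho_n)$ with
\begin{equation}\label{HL}
\sum_{k=0}^nR_kt^k=\prod_{i=1}^n(1+t\rho_i),\qquad
4n\geq\rho_1\geq\dots\geq\rho_n\geq0 .
\end{equation}
Godsil and McKay \cite{GM} used these numbers to study $P(S_n=0)$ for
regular zero-one matrices. Since $\EE\binom{S_n}k=R_k/(n)_k$, we have
\begin{equation}\label{mu}
\mu_k=R_k\Big/\binom nk=\overline e_k(\rho)\quad(0\leq k\leq n),\qquad
\mu_k=0\quad(k>n).
\end{equation}
Taking $k=1,2$, we get
\begin{equation}\label{theta}
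\sum_i\rho_i=n\lambda,\qquad
\Theta=\lambda^2-\mu_2=\frac1{n(n-1)}\sum_i(\rho_i-\lambda)^2 .
\end{equation}
By Newton's inequalities, $\mu_{k+1}/\mu_k$ is nonincreasing as long as
$\mu_k>0$. In particular, $\mu_{k+1}\leq\lambda\mu_k$ and
$\mu_k\leq\lambda^k$ for all $k$. Let
\[
\psi(w)=\EE(1+w)^{S_n}=\sum_{k=0}^n\mu_k\frac{w^k}{k!}
=\frac{\per(1+wp_{j,r})}{n!}.
\]
For $Z=Y$ or $Z=Z_N$, put $D_k(Z)=\EE(Z-k)_+-\EE(S_n-k)_+$. Then
$S_n\cx Z$ is equivalent to $D_k(Z)\geq0$ for $1\leq k\leq n-1$. As the
means agree, $D_k(Z)=\EE(k-Z)_+-\EE(k-S_n)_+$. Expanding $(z-1)^{-2}$ at
$z=0$ therefore gives the following identity of entire functions:
\begin{equation}\label{gen}
\sum_{k=1}^\infty D_k(Z)z^{k-1}=\frac{\EE z^Z-\psi(z-1)}{(z-1)^2}.
\end{equation}

The next two lemmas are proved in Section \ref{s5}. The first is a
classical identity, and the second is derived from Br\`egman's theorem.

\begin{lemma}\label{lsym}
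Let $x\in\mathbb R^n$, and let $x^{a,b}$ be $x$ without its coordinates
$a$ and $b$. For $1\leq j\leq n-1$,
\[
\overline e_1(x)\overline e_j(x)-\overline e_{j+1}(x)
=\frac j{n^2(n-1)}\sum_{a<b}(x_a-x_b)^2\,\overline e_{j-1}(x^{a,b}).
\]
\end{lemma}

\begin{lemma}\label{lbre}
\begin{enumerate}
\item We have $\per(p)\leq((\lambda+1)/2)^n$.
\item There is an absolute constant $C_0>0$ such that, with
$\kappa=1-C_0(\log n)/n$ and for $n$ above an absolute constant,
\[
\psi(w)\leq\prod_{j=1}^n(1+\kappa w\,\prow)\quad\text{for }-1\leq w\leq0.
\]
\end{enumerate}
\end{lemma}

As in the occupancy method of \cite{DJPR}, we approach the numbers $R_k$
through the mean size of a random matching.

\begin{proposition}\label{pocc}
Let $t>0$, let $\mathcal M$ be a random matching with
$P(\mathcal M=M)$ proportional to $t^{|M|}p^M$, and let
$x=1-\EE|\mathcal M|/n\in(0,1)$. Then
\[
t\lambda x^2\geq(1-x)(1-tx).
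\]
\end{proposition}

\begin{proof}
View the rows and columns as the two vertex classes of a bipartite graph.
The weight $\omega_{ab}$ is $tp_{j,r}$ if $a$ and $b$ are row $j$ and
column $r$, and it is zero within a class. Let $U_a$ indicate that
$\mathcal M$ does not cover the vertex $a$. We first recall, with proof, a
fact from \cite{HL}: for $a\neq b$, $\Cov(U_a,U_b)$ is nonpositive within
a class and nonnegative across the classes.

For a vertex set $V$, let $\Xi_V$ be the total weight of the matchings
inside $V$, and set
$\Delta_V(a,b)=\Xi_V\Xi_{V-a-b}-\Xi_{V-a}\Xi_{V-b}$. The recursion
$\Xi_V=\Xi_{V-a}+\sum_{d\in V-a}\omega_{ad}\Xi_{V-a-d}$, applied to $V$
and $V-b$, gives
\[
\Delta_V(a,b)=\omega_{ab}\Xi_{V-a-b}^2
-\sum_{d\in V-a-b}\omega_{ad}\Delta_{V-a}(d,b).
\]
By induction on $|V|$, $\Delta_V(a,b)$ has the asserted sign. For the
full vertex set, it equals $\Xi_V^2\Cov(U_a,U_b)$.

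From now on, write $U_j$ for the indicator of row $j$ and $U_r'$ for that
of column $r$. Put $x_j=\EE U_j$ and $y_r=\EE U_r'$. Since
$\sum_jU_j=\sum_rU_r'=n-|\mathcal M|$, both families have average $x$, and
\[
0\leq\sum_rp_{j,r}\Cov(U_j,U_r')\leq\sum_r\Cov(U_j,U_r')
=\sum_{i}\Cov(U_j,U_i)\leq x_j(1-x_j).
\]
Further, $1-x_j=\sum_rP((j,r)\in\mathcal M)=t\sum_rp_{j,r}\EE U_jU_r'$.
Hence $\sigma_j:=t\sum_rp_{j,r}x_jy_r$ satisfies
\begin{equation}\label{sigma}
(1-x_j)(1-tx_j)_+\leq\sigma_j\leq1-x_j .
\end{equation}
The same holds for $\sigma_r':=t\sum_jp_{j,r}x_jy_r$ with $y_r$ in place
of $x_j$.

We may assume that $s:=tx<1$. Let $\phi(y)=\frac12+\log(x/y)$. From
$x^2/(x_jy_r)\geq\phi(x_j)+\phi(y_r)$, we obtain
\begin{equation}\label{split}
nt\lambda x^2\geq\sum_j\sigma_j\phi(x_j)+\sum_r\sigma_r'\phi(y_r).
\end{equation}
The function $H(y)=(1-y)(1-ty)_+\phi(y)_+$ is convex on $(0,1]$, being a
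product of nonnegative nonincreasing convex functions. Let $\ell$ be its
tangent at $x$. We have
\[
H(x)=\tfrac12(1-x)(1-s),\qquad xH'(x)\leq-(1-x)(1-\tfrac s2).
\]
We claim that $\sigma_j\phi(x_j)\geq\ell(x_j)$. If $\phi(x_j)\geq0$, this
follows from \eqref{sigma} and $H\geq\ell$. Otherwise $\eta=x_j/x>1$ and
$\sigma_j\leq1-x$. Using $\log\eta\leq\min\{\eta-1,\eta/2\}$, we then get
\[
\ell(x_j)\leq(1-x)\Bigl((1-s)\bigl(\tfrac32-\eta\bigr)
+s\,\frac{1-\eta}2\Bigr)
\leq(1-x)\bigl(\tfrac12-\log\eta\bigr)\leq\sigma_j\phi(x_j).
\]
So the first sum in \eqref{split} is at least
$\sum_j\ell(x_j)=nH(x)$. By symmetry, so is the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmom}]
For \eqref{ratio}, we may assume that $k\geq1$ and $\mu_{k+1}>0$. Then $t$
in Proposition \ref{pocc} can be chosen with $\EE|\mathcal M|=k$, that is,
$x=1-k/n$. By \eqref{HL}, $|\mathcal M|$ is distributed as a sum $K$ of
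independent Bernoulli variables with means less than $1$. D\"umbgen and
Wellner \cite[proof of Proposition 1]{DW} showed that such a sum satisfies
\[
(k+1)P(K=k+1)\leq\EE K\cdot P(K=k)\quad\text{for integers }k\geq\EE K .
\]
Hence $(k+1)tR_{k+1}\leq kR_k$. Now \eqref{mu} and Proposition \ref{pocc}
give
\[
\frac{\mu_{k+1}}{\mu_k}=\frac{(k+1)R_{k+1}}{(n-k)R_k}
\leq\frac{1-x}{tx}\leq\lambda x+1-x=\lambda-(\lambda-1)\frac kn .
\]
Multiplying \eqref{ratio} by $w^k/k!$ and summing, we get
$(1+\lambda w/N_0)\psi'(w)\leq\lambda\psi(w)$ for $w\geq0$. Integration
yields \eqref{mgf}.
\end{proof}

We now prepare the proof of Theorem \ref{tbin}. By \eqref{chain}, it is
enough to treat
\[
0<\varepsilon\leq1,\qquad\lambda\geq1+\varepsilon,\qquad
N=\lceil(1+\varepsilon)N_0\rceil .
\]
We assume this until the end of that proof. The letters $c,C$ stand for
positive constants that depend only on $\varepsilon$ and need not be the
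same at each occurrence, and $a\asymp b$ means $cb\leq a\leq Cb$. Put
$q=\lambda/N$ and $\Theta'=\Theta-\lambda^2/N$. Inequality \eqref{ratio}
with $k=1$ gives $\Theta\geq\lambda^2/N_0$. Therefore
\begin{equation}\label{basic}
(1+\varepsilon)n\leq N\leq Cn,\qquad
(1+\varepsilon)\frac{\lambda^2}N\leq\Theta\leq\lambda,\qquad
\Theta'\asymp\Theta .
\end{equation}
Define
\begin{gather*}
F(w)=\ee^{-\lambda w}\psi(w)=\sum_{j=0}^\infty a_jw^j,\qquad
G(w)=\frac{\psi(w)}{(1+qw)^N},\\
\Lambda_\nu(w)=\lambda w-\nu\log\Bigl(1+\frac{\lambda w}\nu\Bigr),\qquad
v=v(w)=\sqrt\Theta\,|w| .
\end{gather*}
Then $G=F\ee^{\Lambda_N}$ and $|qw|\leq v/\sqrt N$. The coefficient
estimate in the next lemma follows Shorgin's argument \cite{Sho} for
independent summands.

\begin{lemma}\label{lcom}
We have $a_j=e_j(\rho_1-\lambda,\dots,\rho_n-\lambda)/(n)_j$ for
$j\leq n$, and $|a_j|\leq(C\Theta/j)^{j/2}$ for all $j\geq1$. For complex
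$w$ with $|qw|\leq1/2$,
\[
\Bigl|F(w)-1+\frac\Theta2w^2\Bigr|+\Bigl|G(w)-1+\frac{\Theta'}2w^2\Bigr|
\leq Cv^3\ee^{Cv^2},\qquad|G(w)|\leq\ee^{Cv^2}.
\]
\end{lemma}

\begin{proof}
We have $j!\,a_j=\sum_i\binom ji\mu_i(-\lambda)^{j-i}$. For $j\leq n$,
this equals $\overline e_j(\rho_1-\lambda,\dots,\rho_n-\lambda)$ by
\eqref{mu}, which proves the formula. In particular, $a_0=1$, $a_1=0$ and
$a_2=-\Theta/2$. From $|1+z|\leq\exp(\operatorname{Re}z+|z|^2/2)$ and
\eqref{theta}, it follows that
\[
\Bigl|\prod_i(1+z(\rho_i-\lambda))\Bigr|\leq\exp(n^2\Theta|z|^2/2).
\]
Cauchy's estimate on $|z|^2=j/(n^2\Theta)$ and $(n)_j\geq(n/\ee)^j$ give
$|a_j|\leq(\ee^3\Theta/j)^{j/2}$ for $j\leq n$. For $j>n$, we use
$\mu_i\leq\lambda^i$ and $\lambda^2\leq Cj\Theta$ to get
\[
|a_j|\leq\frac{(2\lambda)^j}{j!}\leq\Bigl(\frac{2\ee\lambda}j\Bigr)^j
\leq\Bigl(\frac{C\Theta}j\Bigr)^{j/2}.
\]
Since $j^j\geq(j-3)!$ and $\sum_iy^i/\sqrt{i!}\leq\sqrt2\,\ee^{y^2}$ for
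$y\geq0$, summation over $j\geq3$ gives the bound for $F$. For
$|qw|\leq1/2$, we have
\[
|\Lambda_N(w)|\leq N|qw|^2\leq v^2,\qquad
\Bigl|\Lambda_N(w)-\frac{\lambda^2w^2}{2N}\Bigr|\leq N|qw|^3\leq v^3 .
\]
Multiplying the expansions of $F$ and $\ee^{\Lambda_N}$, we obtain that of
$G$. Finally, $|G(w)|\leq1+Cv^2\ee^{Cv^2}\leq\ee^{2Cv^2}$.
\end{proof}

\begin{lemma}\label{lreal}
If $n\geq C$ and $-1\leq w\leq1/(\varepsilon q)$, then
$0\leq G(w)\leq\exp(-c\min\{v,v^2\})$.
\end{lemma}

\begin{proof}
Nonnegativity is clear, since $q<1$. By Lemma \ref{lcom} and
\eqref{basic}, there is a $v_0\in(0,1/2]$, depending only on
$\varepsilon$, such that $F(w)\leq1-v^2/4$ and $G(w)\leq1-cv^2$ for real
$w$ with $v\leq v_0$. It remains to consider $v\geq v_0$.

Let $w>0$. The quotient $\psi'(w)/\psi(w)$ is the mean of
$\mu_{k+1}/\mu_k$ under weights proportional to $\mu_kw^k/k!$. Its
derivative with respect to $\log w$ is the covariance of $k$ and
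$\mu_{k+1}/\mu_k$ under these weights, which is nonpositive. So $\log F$
is concave on $[0,\infty)$. As $F(0)=1$, this gives
$\log F(w)\leq-v_0v/4$. Next,
\[
\Lambda_\nu(w)=\int_0^{\lambda w}\frac{y\,\dd y}{\nu+y},\qquad
\frac{N_0+y}{N+y}\leq1-c\quad\text{for }0\leq y\leq\frac N\varepsilon .
\]
Together with \eqref{mgf}, this shows that
$\Lambda_N(w)\leq(1-c)\Lambda_{N_0}(w)\leq-(1-c)\log F(w)$. Therefore
$\log G(w)\leq c\log F(w)\leq-cv$.

Let $w<0$. Transposing $p$ if necessary, we may assume that
$\sum_j\prow^2\geq\sum_r\pcol^2$. Then $\Theta\leq4\sum_j\prow^2$ by
\eqref{var}. Lemma \ref{lbre}(b) gives
\[
\log F(w)\leq(1-\kappa)\lambda|w|-\Sigma,\qquad\text{where}\quad
\Sigma=\sum_{i=2}^\infty\frac{|\kappa w|^i}i\sum_j\prow^{\,i}
\geq\frac{\kappa^2v^2}8 .
\]
Since $\sum_j\prow^{\,i}\geq\lambda^i/n^{i-1}$ and $\kappa\to1$, we have,
for large $n$,
\[
\Lambda_N(w)=\sum_{i=2}^\infty\frac{|\lambda w|^i}{iN^{i-1}}
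\leq\frac n{\kappa^2N}\,\Sigma\leq(1-c)\Sigma .
\]
Using $\lambda|w|\leq\sqrt N\,v$, we arrive at
$\log G(w)\leq Cv(\log n)/\sqrt n-cv^2$. For large $n$ and $v\geq v_0$,
this is at most $-cv^2/2$.
\end{proof}

Lemma \ref{lreal} compares generating functions. To compare the
expectations of $(x-k)_+$, we invert \eqref{gen} on a circle through the
saddle point. In the next proof, $\pi$ denotes the number.

\begin{proof}[Proof of Theorem \ref{tbin}]
Suppose that the assertion is false. Then there is a sequence of matrices
with $n\to\infty$, together with integers $1\leq k\leq n-1$, such that
$D:=D_k(Z_N)<0$. All limits refer to this sequence. We pass to
subsequences freely, and constants may now depend on the sequence. We
shall show that $D>0$ eventually along a subsequence.

Put $m=\max\{k,\lambda\}$ and
\begin{gather*}
z_0=\frac{k(N-\lambda)}{\lambda(N-k)}\asymp\frac k\lambda,\qquad
w_0=z_0-1=\frac{N(k-\lambda)}{\lambda(N-k)}
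\in\Bigl(-1,\frac1{\varepsilon q}\Bigr],\\
u=\sqrt\Theta\,|w_0|,\qquad\tau=\frac{\sqrt{\Theta m}}\lambda,\qquad
L=\frac u\tau=\frac{\lambda|w_0|}{\sqrt m}
\asymp\frac{|k-\lambda|}{\sqrt m}.
\end{gather*}
We have $L\leq C\sqrt m$, and $m/N\leq\tau^2$ by \eqref{basic}. Moreover,
$m\leq\lambda+CL\sqrt m$, so that
\begin{equation}\label{Lb}
m\asymp\lambda\quad\text{and}\quad\tau^2\asymp\Theta/\lambda\leq1
\qquad\text{if $L$ is bounded.}
\end{equation}
For a function $K=K(w)$, let
\[
I[K]=\frac1{2\pi\ii}\oint_{|z|=z_0}K(z-1)\,(1+q(z-1))^N\,
\frac{\dd z}{z^k},
\]
where removable singularities of the integrand are filled in. By
\eqref{gen}, $D=I[(1-G)/w^2]$. We parametrize the circle by $z=1+w_s$,
where $w_s=z_0\ee^{\ii s/\sqrt k}-1$ and $|s|\leq\pi\sqrt k$. Then
\begin{equation}\label{ws}
|w_s|\geq|w_0|,\qquad\sqrt\Theta\,|w_s-w_0|\leq C\tau|s| .
\end{equation}
Since $qz_0/(1+qw_0)=k/N\leq1/(1+\varepsilon)$, we have
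\[
\Bigl|\frac{1+qw_s}{1+qw_0}\Bigr|^N
=\Bigl|1+\frac kN\bigl(\ee^{\ii s/\sqrt k}-1\bigr)\Bigr|^N
\leq\ee^{-cs^2}.
\]
With $A=(1+qw_0)^Nz_0^{1-k}$, Stirling's formula gives
\begin{equation}\label{I1}
I[1]=A\cdot\Bin(N,k/N)(\{k-1\})\geq\frac{cA}{\sqrt k}.
\end{equation}
Consequently,
\begin{equation}\label{IK}
|I[K]|\leq C\,I[1]\int_{|s|\leq\pi\sqrt k}|K(w_s)|\,\ee^{-cs^2}\,\dd s .
\end{equation}
If $L\to\infty$, then $|w_0/w_s|\leq1$ and
$|w_s/w_0-1|\leq C|s|/L\to0$ by \eqref{ws}. Applying \eqref{IK} to
$w_0^2/w^2-1$ and using dominated convergence, we get
\begin{equation}\label{Iw}
w_0^2\,I[w^{-2}]=(1+o(1))I[1]\qquad\text{if }L\to\infty .
\end{equation}
If $\tau\to0$, then $m/N\to0$. In that case, $|qw|\leq1/2$ holds
eventually on any region $|1+w|\leq Cm/\lambda$, and in particular on the
circle.

We may assume that $u$, $\tau$ and $u\tau$ converge in $[0,\infty]$. Then
one of the following four cases occurs.

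\medskip\noindent
\emph{Case 1: $u\to0$ and $\tau\to0$.} By Lemma \ref{lcom},
\[
\Bigl|\frac{1-G(w)}{w^2}-\frac{\Theta'}2\Bigr|\leq C\Theta v\ee^{Cv^2}
\]
on the circle, and $v(w_s)\leq u+C\tau|s|$ by \eqref{ws}. So \eqref{IK}
yields $D=(\Theta'/2+o(\Theta))I[1]$. This is eventually positive by
\eqref{basic}.

\medskip\noindent
\emph{Case 2: $u\geq c$ and $u\tau\to0$.} Here $\tau\to0$, $L\to\infty$
and $m\to\infty$. We show that $G$ is nearly constant on the relevant
part of the circle. Let
\[
g(\xi)=G\bigl((\sqrt{z_0}+\xi/\sqrt\lambda)^2-1\bigr),\qquad
|\xi|\leq C_1\sqrt m,
\]
where the constant $C_1$ may be chosen as large as needed. The argument
$w=w_0+\xi(2\sqrt{\lambda z_0}+\xi)/\lambda$ of $G$ satisfies
$v(w)\leq u+C\tau|\xi|$ and, eventually, $|qw|\leq1/2$. By Lemma
\ref{lcom}, $g$ is holomorphic with
\[
\log|g(\xi)|\leq C\tau^2(L+|\xi|)^2 .
\]
For real $\xi$, we have $w\geq-1$, and so $|g(\xi)|\leq1$ by Lemma
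\ref{lreal}.

Let $\xi$ be nonreal with $|\xi|\leq C\sqrt m$. Consider the upper or
lower half disc with center $0$ and radius $R=L+2|\xi|\leq C\sqrt m$ that
contains $\xi$. The subharmonic function $\log|g|$ is at most $0$ on the
diameter and at most $C\tau^2R^2$ on the arc. The harmonic measure of the
arc at $\xi$ is $\frac2\pi|\arg\frac{R+\xi}{R-\xi}|\leq2|\xi|/R$. Hence
the maximum principle gives
\begin{equation}\label{two}
\log|g(\xi)|\leq C\tau^2R|\xi|\leq C(u\tau|\xi|+\tau^2|\xi|^2).
\end{equation}
In particular, $|g|\leq C$ on the disc of radius
$\min\{\sqrt m,1/(u\tau),1/\tau\}$, which tends to infinity. By Schwarz's
lemma, $g-g(0)\to0$ uniformly on bounded sets.

Now $G(w_s)=g(\xi_s)$, where
$\xi_s=\sqrt{\lambda z_0}\,(\ee^{\ii s/(2\sqrt k)}-1)$ satisfies
$|\xi_s|\leq C|s|$. So $G(w_s)-G(w_0)\to0$ for bounded $s$, and
$|G(w_s)|\leq\exp(o(1)(1+s^2))$ on the whole circle by \eqref{two}.
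Applying \eqref{IK} to $w_0^2(G-G(w_0))/w^2$ and using \eqref{Iw}, we
obtain
\[
w_0^2D=(1-G(w_0)+o(1))I[1].
\]
Since $u\geq c$, Lemma \ref{lreal} gives $G(w_0)\leq1-c$. Hence $D>0$
eventually.

\medskip\noindent
\emph{Case 3: $u\to\infty$ and $u\tau\geq c$.} Here $L\leq Cu^2$. Also
$L\to\infty$, since otherwise $u=L\tau$ would have a bounded subsequence
by \eqref{Lb}. Expanding $(z-1)^{-2}$ on the circle shows that
$I[G/w^2]$ equals $\EE(S_n-k)_+$ if $z_0>1$, and $\EE(k-S_n)_+$ if
$z_0<1$. For $y>1$ and integers $j$, we have $j_+\leq y^j/(y-1)$. Taking
$y=z_0$ or $y=1/z_0$ and using \eqref{I1}, we get
\[
I[G/w^2]\leq\frac{G(w_0)A}{|w_0|\max\{1,z_0\}}
\leq C\,G(w_0)\frac{\lambda\sqrt k}{m|w_0|}\,I[1]
\leq C\,G(w_0)L\,\frac{I[1]}{w_0^2}.
\]
By Lemma \ref{lreal}, $G(w_0)L\leq Cu^2\ee^{-cu}\to0$. In view of
\eqref{Iw}, $w_0^2D=(1+o(1))I[1]$, which is eventually positive.

\medskip\noindent
\emph{Case 4: $u\leq C$ and $\tau\geq c$.} Now $L$ is bounded. By
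\eqref{Lb}, $\Theta\geq c\lambda$ and $|k-\lambda|\leq C\sqrt\lambda$.

Suppose first that $\lambda\to\infty$. We may assume that
$\Theta/\lambda\to\theta\in(0,1]$, $q\to q_*$ and
$(k-\lambda)/\sqrt\lambda\to x$. By \eqref{basic}, $q_*<\theta$. By
\eqref{HL} and \eqref{theta}, the numbers
$y_i=(\rho_i-\lambda)/(n\sqrt\lambda)$ satisfy
\[
\sum_iy_i=0,\qquad\sum_iy_i^2\to\theta,\qquad
\max_i|y_i|\leq4/\sqrt\lambda\to0 .
\]
Hence $\prod_i(1+\xi y_i)\to\ee^{-\theta\xi^2/2}$ locally uniformly in
$\xi\in\mathbb C$. By Lemma \ref{lcom}, the $j$th Taylor coefficient of
$F(\xi/\sqrt\lambda)$ is $e_j(y)n^j/(n)_j$ for $j\leq n$, and its modulus
is at most $(C/j)^{j/2}$ for all $j\geq1$. So $F(\xi/\sqrt\lambda)$ has
the same locally uniform limit. Taking
$\xi=\sqrt\lambda(\ee^{\ii t/\sqrt\lambda}-1)$, we see that the
characteristic function of $(S_n-\lambda)/\sqrt\lambda$ tends to
$\ee^{-(1-\theta)t^2/2}$. That of $(Z_N-\lambda)/\sqrt\lambda$ tends to
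$\ee^{-(1-q_*)t^2/2}$. The second moments are bounded. With a standard
normal variable $\zeta$, it follows that
\[
\frac D{\sqrt\lambda}\to\EE\bigl(\sqrt{1-q_*}\,\zeta-x\bigr)_+
-\EE\bigl(\sqrt{1-\theta}\,\zeta-x\bigr)_+>0 .
\]

Suppose finally that $\lambda\to\lambda_*<\infty$. We may assume that $k$
is constant and that $\rho_i/n\to\beta_i$ for each $i$. Then
$\sum_i\beta_i\leq\lambda_*$. Also $\beta_1>0$, because
$c\lambda\leq\Theta\leq\lambda\rho_1/(n-1)$ by \eqref{theta}. Since
$\rho_i/n\leq\lambda/i$,
\[
\prod_{i=1}^n\Bigl(1+\frac{w\rho_i}n\Bigr)
=\ee^{\lambda w}\prod_{i=1}^n\Bigl(1+\frac{w\rho_i}n\Bigr)
\ee^{-w\rho_i/n}
\to\psi_*(w):=\ee^{\lambda_*w}\prod_{i=1}^\infty(1+\beta_iw)
\ee^{-\beta_iw}
\]
locally uniformly. The $j$th coefficient of $\psi$ is
$e_j(\rho/n)n^j/(n)_j\leq\lambda^j/j!$, so $\psi\to\psi_*$ locally
uniformly as well. Thus $\psi_*(z-1)$ is a probability generating
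function. It has no zero in $(0,1)$, which forces $\beta_i\leq1$ for all
$i$. With $w=z-1$, telescoping gives
\[
\frac{\ee^{\lambda_*w}-\psi_*(w)}{w^2}
=\sum_{i=1}^\infty\ee^{(\lambda_*-\beta_1-\dots-\beta_i)w}
\prod_{j<i}(1+\beta_jw)\int_0^{\beta_i}(\beta_i-y)\ee^{yw}\,\dd y .
\]
Every summand has nonnegative Taylor coefficients in $z$, and those of
the first are strictly positive. By \eqref{gen} and
$(1+qw)^N\to\ee^{\lambda_*w}$, $D$ converges to the coefficient of
$z^{k-1}$ in this function. So $D>0$ eventually in this last case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tpo}]
Let $n\geq\max\{652,n_1(0.02)\}$. If $\lambda\geq1.02$, then $S_n\cx Y$ by
Theorem \ref{tbin} and \eqref{chain}. So let $\lambda\leq1.02$ and assume
\eqref{top}, that is, $D_{n-1}(Y)\geq0$. Put
\[
\nu_j=\frac{\mu_j}{\lambda^j},\qquad
b_j=\frac{1-\nu_j}{j(j-1)}\geq0\quad(j\geq2).
\]
The right-hand side of \eqref{gen} equals
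$\sum_{j\geq2}b_j\lambda^j(z-1)^{j-2}/(j-2)!$. Therefore
\[
D_{m-1}(Y)=\frac{\lambda^m}{(m-2)!}\,T_m,\qquad\text{where}\quad
T_m=\sum_{i=0}^\infty\frac{(-\lambda)^i}{i!}\,b_{m+i}.
\]
We know that $T_n\geq0$, and we have to show that $T_m\geq0$ for
$2\leq m\leq n-1$. We claim that, for $j\geq2$,
\begin{equation}\label{bj}
b_{j+1}\geq\frac{j-1}{j+1}\,b_j,\qquad
b_{j+1}\leq1.02\,b_j\ \text{ if }j\neq n,\qquad
\lambda b_{n+1}\leq2.1\,b_n .
\end{equation}
The first inequality holds because $\nu_j$ is nonincreasing. For $j>n$,
$b_j=1/(j(j-1))$ is decreasing. This gives the second inequality for
$j>n$. It also gives the third, since
\[
0\leq T_n\leq b_n-\lambda b_{n+1}+\frac{\lambda^2}2b_{n+2}
\leq b_n-0.49\,\lambda b_{n+1}.
\]
For $1\leq j\leq n-1$, let $h_j=(\nu_j-\nu_{j+1})/j$. Lemma \ref{lsym}
with $x=\rho/\lambda$ shows that
\[
h_j=\frac1{n^2(n-1)}\sum_{a<b}(x_a-x_b)^2\,\overline e_{j-1}(x^{a,b}).
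\]
The nonnegative vector $x^{a,b}$ has mean at most $\gamma=n/(n-2)$. By
Newton's inequalities, $h_{j+1}\leq\gamma h_j$ for $j\leq n-2$. For
$2\leq j\leq n-1$, the identity $j(j-1)b_j=\sum_{i<j}ih_i$ therefore gives
$h_j\leq2\gamma^{j-1}b_j$. By convexity,
$\gamma^{j-1}\leq\ee^{2(j-1)/(n-2)}\leq1+(\ee^2-1)\frac{j-1}{n-2}$. Hence
\[
b_{j+1}=\frac{(j-1)b_j+h_j}{j+1}
\leq\Bigl(1+\frac{2(\gamma^{j-1}-1)}{j+1}\Bigr)b_j
\leq\Bigl(1+\frac{13}{n-2}\Bigr)b_j\leq1.02\,b_j ,
\]
and \eqref{bj} is proved.

Now fix $2\leq m\leq n-1$ and let $t_i=\lambda^ib_{m+i}/i!$. By
\eqref{bj},
\[
t_1\leq1.02\,\lambda t_0\leq1.05\,t_0,\qquad t_2\geq\frac\lambda4t_1,
\qquad t_{i+1}\leq\frac{2.1}{i+1}\,t_i\quad(i\geq0).
\]
So $T_m\geq t_0-t_1+t_2-t_3\geq t_0-t_1+0.3\,t_2$. If $t_1\leq t_0$, this
is nonnegative. Otherwise $\lambda>0.98$, so that $t_2\geq0.24\,t_1$ and
$T_m\geq t_0-0.93\,t_1\geq0$.
\end{proof}

\section{Remaining proofs}\label{s5}

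\begin{proof}[Proof of Lemma \ref{lsym}]
Let $\Sigma$ be the sum of all monomials $x_a^2\prod_{i\in J}x_i$ with
$|J|=j-1$ and $a\notin J$. Then $e_1e_j=(j+1)e_{j+1}+\Sigma$. Counting
monomials, we find that
\begin{align*}
\sum_{a<b}(x_a-x_b)^2e_{j-1}(x^{a,b})
&=(n-j)\Sigma-j(j+1)e_{j+1}\\
&=(n-j)e_1e_j-n(j+1)e_{j+1}
=n(n-j)\binom nj(\overline e_1\overline e_j-\overline e_{j+1}).
\end{align*}
It remains to use $\binom{n-2}{j-1}=\binom nj\frac{j(n-j)}{n(n-1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lbre}]
Let $f(0)=0$ and $f(i)=(i!)^{1/i}$ for $i\geq1$. Br\`egman's theorem
\cite{Bre} says that a zero-one matrix with row sums $s_1,\dots,s_n$ has
permanent at most $\prod_jf(s_j)$. Let $\ell$ be an affine function with
$\ell\geq f$ on $\{0,\dots,n\}$. Applying the theorem to a matrix of
independent Bernoulli variables and taking expectations, we get
\begin{equation}\label{aff}
\per(B)\leq\prod_{j=1}^n\ell(s_j)
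\end{equation}
for every $B\in[0,1]^{n\times n}$ with row sums $s_1,\dots,s_n$. Part (a)
follows with $\ell(i)=(i+1)/2$ and the inequality between geometric and
arithmetic means.

For (b), let $i\geq1$ and $y=f(i)/(i+1)$. Then
\[
f(i+1)-f(i)=f(i)\bigl(y^{-1/(i+1)}-1\bigr)\geq y\log(1/y).
\]
By Stirling's formula, $y=1/\ee+O(\log(i+1)/i)$. The function
$y\log(1/y)$ has value $1/\ee$ and derivative zero at $y=1/\ee$. So
$f(i+1)-f(i)\geq1/\ee-C(i+1)^{-3/2}$ for all $i\geq0$, with an absolute
constant $C$. The average of $(l+1)^{-3/2}$ over $i\leq l<n$ is at most
its average over $0\leq l<n$, which is at most $3/n$. Hence
\[
f(n)-f(i)\geq(n-i)\Bigl(\frac1\ee-\frac{3C}n\Bigr)
\qquad(0\leq i\leq n).
\]
Since $\ee f(n)=n+O(\log n)$, the function
$\ell(i)=f(n)(1-\kappa(n-i)/n)$ is admissible for a suitable $C_0$ and
large $n$. Now apply \eqref{aff} to $B=(1+wp_{j,r})$, which has row sums
$n(1+w\,\prow)$.
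\end{proof}

\begin{proof}[Proof of Corollary \ref{c01}]
For (a), we may assume that $\lambda\leq1.02$. Then Lemma \ref{lbre}(a)
gives
\[
\per(p)\leq\lambda^n\Bigl(1-\frac{\lambda-1}{2\lambda}\Bigr)^n
\leq\lambda^n\ee^{-3/(2\lambda)}\leq\lambda^n\ee^{-\lambda},
\]
so \eqref{top} holds.

In (b), necessity is Example \ref{ex1}(a). Let $p$ be a zero-one matrix
with $n+d$ ones that is not a permutation matrix, so that
$\lambda=1+d/n$. If $d\leq0$, then $\per(p)=0$. If $d\geq3$, part (a)
applies. For $d\in\{1,2\}$, the integer $\per(p)$ is at most $\ee^{d/2}$
by Lemma \ref{lbre}(a), and hence at most $d$. If $d=2$, then
$\lambda^n\ee^{-\lambda}\geq\ee^{1-4/n}>2$. If $d=1$, then
\[
n!\,\EE(Y-n+1)_+\geq\lambda^n\ee^{-\lambda}
\Bigl(1+\frac{2\lambda}{n+1}\Bigr)
\geq\exp\Bigl(\frac1{2n}-\frac2{n^2}\Bigr)\geq1 .
\]
In both cases, \eqref{top} holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ctail}]
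We have $W_{j,r}\cx X_{j,r}$, and the convex order is preserved under
independent sums and mixtures. Conditioning on $\pi$ gives
$W\cx S_n\cx Z$.

For the tails, we argue as in \cite{Ben}. The function $H(j)=P(Z\geq j)$
is log-concave on the integers. If $H(x)=1$, there is nothing to prove. If
$H(x)=0$, then $P(W\geq x)\leq\EE(Z-x+1)_+=0$. Otherwise, let
$\beta=H(x+1)/H(x)\in[0,1)$ and $l=\lfloor1/(1-\beta)\rfloor$. Then
$H(j)\leq H(x)\beta^{j-x}$ for $j>x-l$, with $0^0=1$. Therefore
\[
P(W\geq x)\leq\frac{\EE(Z-x+l)_+}l=\frac1l\sum_{j>x-l}H(j)
\leq\frac{H(x)}{l(1-\beta)\beta^{l-1}}.
\]
The function $y(1-y)^{l-1}$ increases on $[0,1/l]$, and
$1/(l+1)<1-\beta\leq1/l$. So the last denominator is at least
$(1+1/l)^{-l}\geq1/\ee$. The same argument applied to $-W$ and $-Z$ gives
the bound for the lower tail.
\end{proof}

\end{document}
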